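# An Edgeworth Expansion in Total Variation for the Excess-Mass Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nolan proved that the parameters of the sample excess-mass ellipsoid, centered and multiplied by $n^{1/3}$, converge weakly to the maximizer of a Gaussian process with quadratic drift. We find the next term. Suppose that the dimension is at least two, that the population ellipsoid is unique, and that its boundary is a contour at the chosen level, near which the density has three continuous derivatives and a negative outward slope. Then the law of the normalized parameters is approximated by a density $f+n^{-1/3}f_1$ with error $O(n^{-1/3-c})$, for some $c>0$, uniformly over all Borel sets. The function $f_1$ never vanishes identically, so the total variation distance to the limit has exact order $n^{-1/3}$. If the density is also symmetric, the law of the center alone converges faster.

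keywords: excess mass, cube-root asymptotics, Edgeworth expansion, total variation, minimum volume ellipsoid, Poisson process.

## 1 Introduction

Hartigan (1987) and Müller and Sawitzki (1991) estimate a contour of a density by maximizing
$$P_n(E)-\alpha V(E)$$
over a class of sets, where $P_n$ is the empirical measure and $V$ is volume. Nolan (1991) took the class of ellipsoids in $\mathbb R^d$. Using the theory of Kim and Pollard (1990), she showed that the normalized parameter $T_n$ of the optimal ellipsoid converges weakly to the maximizer $T$ of a Gaussian process with drift. Berthet and Einmahl (2022) extended this to set-valued limits for other classes. Neither result gives a rate for the distributional approximation.

Such rates have been studied in related problems. Han and Kato (2022) obtained the Kolmogorov rate $n^{-1/3}$, up to logarithms, for isotonic regression at a point. Shi, Lu and Song (2018) bounded the bias of multivariate cube-root estimators. A recent preprint (arXiv:2612.50438) treats rates for the maximum score estimator and the choice among its maximizers.

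Here we identify the leading error itself, jointly for all $d(d+3)/2$ parameters of the ellipsoid and for every Borel set. For $d\ge2$, under assumptions (i) and (ii) of Section 2,
$$\mathbf P(T_n\in A)=\int_A(f+n^{-1/3}f_1)+O(n^{-1/3-c}).$$
This contains a Berry–Esseen theorem in total variation, with no logarithmic factor and with a matching lower bound. We need three continuous derivatives where Nolan needs two derivatives, but we do not need elliptical symmetry. The exponent $c$ given by the proof is small, and we do not determine its best value.

The proof first replaces the maximizer by a draw from a density proportional to the exponential of the criterion, and expands the law of that draw. The replacement matters when two distant peaks are nearly tied, and the chance of this is at least as large as the term we seek. We show that the effect cancels, because the two peaks have almost the same law at small scales. Finally, affine and projective motions of the sample carry us from Lipschitz test functions to Borel sets.

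Several tools are borrowed. Interpolation with a soft maximum is used by Chernozhukov, Chetverikov and Kato (2013). Our repeated integration by parts is a soft version of the face-by-face argument of Fang, Koike, Liu and Zhao (2023), which extends Nazarov's inequality. The exchange of two independent configurations comes from disagreement percolation (van den Berg, 1993), and the counting of local modifications resembles Kesten's (1963) pattern theorem. Lemma 6.4 is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987).

Section 2 gives the assumptions, and Section 3 collects facts on minimum-volume ellipsoids. Section 4 states the expansion. Section 5 derives it from three propositions, which are proved in Section 6.

## 2 The Set-up

The observations are $n$ independent points from a distribution $P$ with density $p$ on $\mathbb R^d$, $d\ge2$. Fix $\alpha>0$ and let $B$ be the closed unit ball. An ellipsoid is a set $\mu+\Lambda B$ with $\Lambda$ symmetric and nonnegative definite. It has $k=d(d+3)/2$ parameters. We assume throughout:

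*(i) A nondegenerate ellipsoid $E_0=\mu_0+\Lambda_0B$ is the only maximizer of $P(E)-\alpha V(E)$.*

*(ii) The density is three times continuously differentiable near $\partial E_0$. On $\partial E_0$ it equals $\alpha$ and has a negative outward normal derivative.*

**Definition:** *Let $\mu_n+\Lambda_nB$ be any measurable maximizer of $P_n(E)-\alpha V(E)$, and put $T_n=n^{1/3}(\mu_n-\mu_0,\Lambda_n-\Lambda_0)$.* □

We treat sample sizes $N\le n\le4N$ together. Write $\epsilon=n^{-1/3}$, $L=\log N$ and $\mathbb T=\{t\in\mathbb R^k:|t|\le L\}$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. We write $a\lesssim b$ if, for every $\delta>0$, $|a|$ is at most $C_\delta N^\delta b$ plus a negligible term. We write $X\prec b$ if $\mathbf P(|X|>N^\delta b)$ is negligible for every $\delta>0$. Positive constants $C,c$ may change from line to line.

Change coordinates so that $E_0=B$, keeping the letters $p,\alpha$ for the transformed density and level. The ellipsoid with normalized parameter $t=(t^\mu,t^\Lambda)$ is then $E_t=a_tB$, where
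$$a_tz=z+\epsilon\Lambda_0^{-1}(t^\mu+t^\Lambda z).$$
Its radial function is $1+\epsilon q_t(u)+O(\epsilon^2|t|^2)$, with $q_t(u)=u'\Lambda_0^{-1}(t^\mu+t^\Lambda u)$. The map $t\mapsto q_t$ is a linear bijection onto the span of the functions $u_i$ and $u_iu_j$ on the unit sphere. With $du$ denoting surface measure,
$$\int 1\{|q_t(u)|\le x|t|\}\,du\le Cx^{1/4}\qquad(t\ne0).\tag{1}$$
This is Remez's inequality for trigonometric polynomials of degree two, applied on the great circles through a maximizer of $|q_t|$.

Near the sphere, give $x$ the coordinates $u=x/|x|$ and $y=\epsilon^{-1}\int_1^{|x|}p(su)s^{d-1}ds$. Then $P=\epsilon\nu$, where $d\nu=du\,dy$, and $E_t=\{y\le\ell(u,t)\}$. The *main shell* is $\{|y|\le C_0L\}$, with $C_0$ so large that it contains $\partial E_t$ for all $t\in\mathbb T$. Let $1_t$ be the indicator of $E_t$ on this shell, and put $m(t)=\epsilon^{-2}[(P-\alpha V)(E_t)-(P-\alpha V)(B)]$. Taylor's formula gives, on $\mathbb T$,
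$$\ell=\ell_1+\epsilon\ell_2+O(\epsilon^2L^3),\qquad m=m_2+\epsilon m_3+O(\epsilon^2L^4).\tag{2}$$
The same bounds hold for the $t$-gradients of the remainders. Here $\ell_i$ and $m_i$ are homogeneous polynomials of degree $i$ in $t$, and
$$\ell_1=\alpha q_t,\qquad m_2(t)=\tfrac12\int u'\nabla p(u)\,q_t(u)^2\,du .$$
Let $1^0_t$ be the indicator of $\{y\le\ell_1(u,t)\}$.

Nolan's limit is $T=\arg\max Z$, where $Z=m_2+W$ and $W$ is the continuous centered Gaussian process with $W(0)=0$ and
$$\mathbf E(W(t)-W(t'))^2=\alpha\int|q_t-q_{t'}|\,du .$$
The maximizer is almost surely unique (Kim and Pollard, 1990, Lemmas 2.5 and 2.6). The form $m_2$ includes cross terms between diagonal entries of $t^\Lambda$, which the matrix in Lemma 4.3 of Nolan's report omits.

Let $\eta$ be either the counting measure of the sample or a Poisson process of intensity $np$. The normalized criterion is $\epsilon\eta(E)-\alpha\epsilon^{-2}V(E)$, and $Y(t)$ is its value at $E_t$. For any Vapnik–Chervonenkis (VC) class, outside an event of negligible probability,
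$$|\eta(D)-nP(D)|\le C\big(L\sqrt{nP(D)}+L^2\big)\quad\text{for all }D\text{ in the class}.\tag{3}$$
See Boucheron, Bousquet and Lugosi (2005, Theorem 5.1). In the Poisson case, condition on the number of points.

**Localization:** *Outside an event of negligible probability, every ellipsoid whose normalized criterion is at least $Y(0)-L$ is an $E_t$ with $|t|\le L/4$.*

**Proof:** An ellipsoid with at least half the maximal population excess mass has bounded volume. It also meets a fixed large ball in a set whose volume is bounded below. It therefore contains a ball of fixed radius and has bounded diameter. Compactness, (i) and (3) now force the ellipsoids in the statement to converge to $B$. Near $B$ we have $m(t)\le-c|t|^2$, so (3) gives $c|t|^2\le CL(|t|^{1/2}+1)$. □

## 3 Minimum-Volume Ellipsoids

The optimal ellipsoid is the smallest one containing the observations it covers, that is, their *Löwner ellipsoid*. Call a finite set a *basis* if its Löwner ellipsoid is nondegenerate and differs from that of every proper subset.

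By John's (1948) theorem, $B$ is the Löwner ellipsoid of a finite subset of $B$ exactly when at most $k$ of its points $u_i\in\partial B$ carry positive weights with $\sum w_iu_i=0$ and $\sum w_iu_iu_i'=I$. So a basis has at most $k$ points, all on the boundary. Almost surely no further observation lies on that boundary, and any $k$ observations lie on only one quadric.

**3.1. Lemma:** *(a) If $t,t'\in\mathbb T$ and $E_{t'}$ is the Löwner ellipsoid of a finite subset of $E_t$, then $V(E_t)-V(E_{t'})\ge c\epsilon^2|t-t'|^2$.*

*(b) Write a basis of $j$ points as $x_i=a_tu_i$, where $E_t$ is its Löwner ellipsoid. Lebesgue measure on such bases is $\epsilon^kJ_j(\epsilon t)\,dt\,\sigma_j(du_1\cdots du_j)$, with $J_j$ smooth and positive and $\sigma_j$ finite.*

**Proof:** For (a), map $E_{t'}$ to $B$ and write the other ellipsoid as $\{|Ax+b|\le1\}$, with $A$ symmetric and near $I$. John's weights give $\operatorname{tr}A^2+d|b|^2\le d$. Hence
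$$2\log\det A\le\operatorname{tr}A^2-d-c|A-I|^2\le-d|b|^2-c|A-I|^2 .$$

For (b), the affine group acts freely on bases and preserves the measure $V(E_t)^{-j}dx_1\cdots dx_j$. By uniqueness of Haar measure, this is the product of left Haar measure and a finite measure on a cross-section. Now factor each affine map as $a_t$ times an orthogonal map. □

## 4 The Expansion

Put $v(t)=\alpha\int q_t\,du$. Let $w\ne0$ be the maximizer of the concave quadratic $m_2+v$.

**4.1. Theorem:** *Suppose $d\ge2$ and (i) and (ii) hold. Then $T$ has a density $f$, and there are an integrable function $f_1$ and constants $C,c>0$ such that, for all $n$,*
$$\sup_{A\ \mathrm{Borel}}\Big|\mathbf P(T_n\in A)-\int_A\big(f+n^{-1/3}f_1\big)\Big|\le Cn^{-1/3-c}.\tag{4}$$
*The function $f_1$ is determined by (6) below. Its even part is $-\frac12(w'\nabla)^2f$, in the sense of distributions.* □

**4.2. Corollary:** *Under the same assumptions,*
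$$n^{1/3}\sup_A|\mathbf P(T_n\in A)-\mathbf P(T\in A)|\longrightarrow\tfrac12\int|f_1|>0 .$$
*If $p$ is also symmetric about $\mu_0$, the total variation distance between $n^{1/3}(\mu_n-\mu_0)$ and $T^\mu$ is $O(n^{-1/3-c})$.* □

To describe $f_1$, fix a temperature $\tau>0$. For bounded functions $Y$ and $\varphi$ on $\mathbb T$, define
$$\Phi=\tau\log\int_{\mathbb T}e^{Y/\tau},\qquad\pi(t)=e^{(Y(t)-\Phi)/\tau},\qquad F=\int_{\mathbb T}\varphi\pi .$$
Let $\partial_g$ denote differentiation with respect to $Y$ in the direction $g$, so that $F=\partial_\varphi\Phi$. The $i$th derivative of such a functional is a signed measure on $\mathbb T^i$. A bounded kernel $K(t_1,\dots,t_i)$ acts on the functional by integration against that measure. For example, $g_1\otimes g_2$ acts as $\partial_{g_1}\partial_{g_2}$. These operators commute. Put
$$\Omega_i=\int1_{t_1}\cdots1_{t_i}\,d\nu,\qquad
\Gamma_1(t,t')=\int\operatorname{sgn}(q_t-q_{t'})\,[\ell_2(u,t)-\ell_2(u,t')]\,du,$$
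and define $\Omega_i^0$ in the same way from $1^0_t$. With $\tau=N^{-1/3+\gamma}$, set
$$Q_N(\varphi)=\mathbf EF(Z),\qquad
R_N(\varphi)=\mathbf E\big[(m_3-\tfrac14\Gamma_1+\tfrac16\Omega_3^0-\tfrac12v\otimes v)F\big](Z).\tag{5}$$
The four terms reflect the cubic drift, the curvature of the family of ellipsoids, the skewness of the counts, and the fixed sample size. For sufficiently small $\gamma>0$ and bounded Lipschitz $\varphi$, we shall show that
$$\int\varphi f_1=\lim_{N\to\infty}R_N(\varphi).\tag{6}$$

## 5 Three Approximations

In this section $Y$ is computed from the sample. In the first two propositions $\tau=N^{-1/3+\gamma}$, with $\gamma>0$ small and fixed, and the bounds are uniform over $1$-Lipschitz functions with $|\varphi|\le1$.

**5.1. Proposition:** $\ \mathbf EF(Y)-Q_N(\varphi)-\epsilon R_N(\varphi)\lesssim\epsilon(\epsilon/\tau+\epsilon^{1/5})$. □

**5.2. Proposition:** *There is a $c_1>0$, not depending on $\gamma$, such that* $\ \mathbf EF(Y)-\mathbf E\varphi(T_n)\lesssim\epsilon N^{2\gamma-c_1}$. □

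**5.3. Proposition:** *Let $\delta=N^{-b}$ with $0<b<1$ fixed. There is a smooth compactly supported $\chi$ such that, with $\chi_\delta=\delta^{-k}\chi(\cdot/\delta)$ and uniformly over Borel functions with $|\varphi|\le1$,*
$$\mathbf E\varphi(T_n)-\mathbf E(\varphi*\chi_\delta)(T_n)\lesssim\epsilon\sqrt\delta.\qquad\square$$

**Proof of 4.1 and 4.2:** Take $\gamma<c_1/2$. The first two propositions give, for some $c_2\in(0,1)$,
$$\mathbf E\varphi(T_n)=Q_N(\varphi)+n^{-1/3}R_N(\varphi)+O(N^{-1/3-c_2}),\qquad N\le n\le4N.\tag{7}$$
For Borel $|\varphi|\le1$, apply (7) to $\varphi*\chi_\delta$ with $\delta=N^{-c_2/2}$. This function has Lipschitz constant $O(1/\delta)$. By Proposition 5.3 there are numbers $Q_N',R_N'$, not depending on $n$, such that uniformly in $\varphi$
$$\mathbf E\varphi(T_n)=Q_N'+n^{-1/3}R_N'+O(N^{-1/3-c}).$$
The sizes $n=2N$ and $n=4N$ belong to the ranges of both $N$ and $2N$. Solving the two resulting equations gives
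$$Q'_{2N}-Q'_N=O(N^{-1/3-c}),\qquad R'_{2N}-R'_N=O(N^{-c}).$$
Summing along powers of two yields (4), with two finite signed measures in place of $f$ and $f_1$. They are absolutely continuous, because Proposition 5.3 puts the law of $T_n$ within $o(\epsilon)$ of an absolutely continuous measure.

Comparing with (7) at $n=N$ and $n=4N$ gives (6) and $\int\varphi f=\lim Q_N(\varphi)$. The last limit is $\mathbf E\varphi(T)$, since $Z$ is continuous, has a unique maximizer, and decreases quadratically.

Now let $\varphi$ be even, smooth and bounded, with bounded derivatives. The law of $Z$ is invariant under $t\mapsto-t$. This reflection changes the signs of $m_3$ and $\Gamma_1$.It also changes the sign of $\Omega_3^0$ as an operator on $F$. Indeed $1^0_{-t}(u,-y)=1-1^0_t(u,y)$ almost everywhere, and a kernel that is constant in one variable annihilates $F$. Only the last term of (5) remains:
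$$R_N(\varphi)=-\tfrac12\frac{d^2}{dx^2}\mathbf EF(Z+xv)\Big|_{x=0}.$$

Up to an additive random constant, $Z+xv$ has the law of $Z(\cdot-xw)$. By Gaussian concentration the restriction to $\mathbb T$ has negligible effect. So $\mathbf EF(Z+xv)-Q_N(\varphi(\cdot+xw))$ is negligible for $|x|\le1$. Its third derivative in $x$ is polynomially bounded in $N$, so its second derivative is negligible too. Therefore
$$\int\varphi f_1=-\tfrac12\int f\,(w'\nabla)^2\varphi .$$
This identifies the even part. It is nonzero for $\varphi(t)=\cos(xw't)$ with $x\ne0$ small. As $\int f_1=0$, the first claim of the corollary follows.

If $p$ is symmetric, $m_2$ has no cross terms between $t^\mu$ and $t^\Lambda$. So $w^\mu=0$, and the $t^\mu$-marginal of $f_1$ has no even part. It has no odd part either, by symmetry of the sample and because the maximizer is unique with probability $1-o(\epsilon)$ (Lemma 6.4). □

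## 6 Proofs of Propositions 5.1, 5.2 and 5.3

From now on $\eta$ is Poisson unless we say otherwise. We use Mecke's formula and the duality between differences and multiple Wiener–Itô integrals; see Last and Penrose (2018).

Let $n_1$ be the number of points in the main shell and $\bar n_1$ its mean. On that shell, the likelihood ratio of the sample to the Poisson process is
$$\frac{\mathbf P\{\mathrm{Poisson}(n-\bar n_1)=n-n_1\}}{\mathbf P\{\mathrm{Poisson}(n)=n\}}
=1-\frac{(n_1-\bar n_1)^2-n_1}{2n}+e_n,\qquad e_n\prec\epsilon^2.\tag{8}$$
This follows from Stirling's formula, which also shows that the ratio is at most $2$ for large $n$.

### Derivatives and near ties

For $0\le s\le1$, let $\eta_s$ be a Poisson process of intensity $s\epsilon^{-2}\nu$ on the main shell, independent of $W$. Put
$$Y_s(t)=(1-s)m_2(t)+sm(t)+\sqrt{1-s}\,W(t)+\epsilon\int1_t\,d(\eta_s-s\epsilon^{-2}\nu).$$
Then $Y_0=Z$, and $Y_1=Y$ up to an additive constant. Write $\pi_j=\tau^{1-j}\pi(t_1)\cdots\pi(t_j)$. Direct calculation gives
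$$\partial_g\pi_j=\int\sum_{i\le j}[g(t_i)-g(t_{j+1})]\,\pi_{j+1}\,dt_{j+1},\qquad\tau\int\pi_{j+1}\,dt_{j+1}=\pi_j.\tag{9}$$

Let $\rho(t,t')=|t-t'|^{1/2}+\tau$. For a kernel $K$, take one difference in each variable, between $t_i$ and $t_i'$, and divide by $\prod\rho(t_i,t_i')$. The supremum of the absolute value is denoted by $\|K\|$. For a sum of kernels of different orders, add these seminorms.

**6.1. Lemma:** *Let $\epsilon N^{\gamma}\le\tau\le\epsilon^{1/2}$ for some fixed $\gamma>0$. Evaluate all functionals at $Y_s$. For fixed $j$, and for $K$ of fixed order with $\|K\|\le1$,*
$$\int\min_{i\le j}\rho(t_{j+1},t_i)\,\mathbf E\pi_{j+1}\,dt_{j+1}\lesssim\mathbf E\pi_j,\qquad\mathbf EK\pi_j\lesssim\mathbf E\pi_j,\tag{10}$$
*uniformly in $s,t_1,\dots,t_j$ and $K$.*

**Proof:** Call a function $\psi$ on the main shell admissible if $\|\psi\|_{L^2(\nu)}\le C$ and $|\psi|\le C/\epsilon$. Put $\hat\psi(t)=\int\psi1_t\,d\nu$; then $\|\hat\psi\|\le C$ by the Cauchy–Schwarz inequality. If $s>1/2$, define
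$$D_\psi\Psi(Y)=\epsilon^{-1}\int\psi(x)\,[\Psi(Y+\epsilon1_\cdot(x))-\Psi(Y)]\,\nu(dx).$$
If $s\le1/2$, use $1^0_t,\ell_1$ in place of $1_t,\ell$ throughout this proof, and put $D_\psi=\partial_{\hat\psi}$. Let $\mathbf D$ be any product of a fixed number of these operators, with admissible functions.

*Integration by parts.* By Poisson or Gaussian duality, $\mathbf E\mathbf D\pi_j=\mathbf E[I\pi_j]$, where $I$ is a bounded multiple of a multiple Wiener–Itô integral. Every moment of $I$ is bounded. In the Poisson case this is because $I$ is a polynomial in compensated integrals of the functions $\epsilon\psi$ and uncompensated integrals of products of two or more of them, and these have bounded cumulants.

Jensen's inequality bounds $\pi(t)$ by $C\tau^{-2k}$ times the average of $e^{(Y_s(t)-Y_s(t'))/\tau}$ over $|t'-t|\le\tau^2$. Thus each moment of $\pi_j$ is polynomially bounded. Splitting at $|I|=N^\delta$ gives
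$$\mathbf E\mathbf D\pi_j\lesssim\mathbf E\pi_j.\tag{11}$$

*Replacing a derivative by differences.* Suppose that, for a given $K$, we know $\mathbf E\mathbf DK\pi_j\lesssim\mathbf E\pi_j$ for all $j$ and $\mathbf D$. We claim that
$$\mathbf E\mathbf D\,\partial_{\hat\psi}K\pi_j\lesssim\mathbf E\pi_j.\tag{12}$$
Only $s>1/2$ needs proof. Write $\partial_x$ for the derivative in the direction $1_\cdot(x)$, so that $\partial_{\hat\psi}=\int\psi(x)\partial_x\,\nu(dx)$. By (9), $\partial_x^i\pi_j=\int c_i\pi_{j+i}\,dt_{j+1}\cdots dt_{j+i}$, where $c_i$ is a bounded function of $x,t_1,\dots,t_{j+i}$. The Euler–Maclaurin formula, with Bernoulli numbers $B_i$, gives
$$\mathbf DK\partial_{\hat\psi}\pi_j=\sum_{i<l}\frac{B_i\epsilon^i}{i!}\int\mathbf DD_{\psi c_i}K\pi_{j+i}\,dt_{j+1}\cdots dt_{j+i}+O\big(N^{C}(\epsilon/\tau)^l\pi_j\big),$$
where the exponent $C$ does not depend on $l$. By the hypothesis and (9), the $i$th term has expectation $\lesssim(\epsilon/\tau)^i\mathbf E\pi_j$. Since $l$ is arbitrary, (12) follows.

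*The first bound.* For $r\ge\tau^2$ put
$$b_r(t)=r^{-1/2}\int\min\Big(r,\ \min_{i\le j}|\ell(u,t)-\ell(u,t_i)|\Big)du .$$
Up to an additive constant this is $\hat\psi$, for the admissible function $\psi=r^{-1/2}\partial_y\min(r,\min_i|y-\ell(u,t_i)|)$. By (1) and (2), $b_r(t)$ lies between two constant multiples of $r^{-1/2}\min(r,\min_i|t-t_i|)$.

As $b_r$ vanishes at each $t_i$, (9) gives $\partial_{b_r}\pi_j=-j\int b_r\pi_{j+1}$. So $\int b_r\mathbf E\pi_{j+1}\lesssim\mathbf E\pi_j$, by (11) and (12). Sum over dyadic $r\in[\tau^2,4L]$ and use the second identity in (9).

*The second bound.* We first decompose an arbitrary direction $g$. Subtract the constant $g(t_1)$. Then, for $i=2,\dots,j$, let $r_i$ be the distance from $t_i$ to the earlier points. If $r_i\ge\tau^2$, form $b_{r_i}$ from the earlier points and subtract the multiple of it that makes the remainder vanish at $t_i$.

Inductively, each coefficient is $O(\|g\|)$, and the remainder is $O(\tau\|g\|)$ at the points already visited. Hence
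$$g=\text{constant}+\sum_i\lambda_i(g)\hat\psi_i+g^*,\qquad|\lambda_i(g)|\le C\|g\|,\quad|g^*(t)|\le C\|g\|\min_i\rho(t,t_i).$$
Here $\lambda_i(g)$ and $g^*(t)$ are finite linear combinations of values of $g$, and the admissible functions $\psi_i$ do not depend on $g$.

Apply this in the last variable of $K$ and use (9):
$$K\pi_j=\sum_i\partial_{\hat\psi_i}K_i\pi_j+\int K_{t_{j+1}}\pi_{j+1}\,dt_{j+1}.$$
The new kernels have order one less, with $\|K_i\|\le C$ and $\|K_t\|\le C\min_i\rho(t,t_i)$. Induction on the order, using (11), (12) and the first bound, proves $\mathbf E\mathbf DK\pi_j\lesssim\mathbf E\pi_j$. □

Let $\mathcal N(h)=\{t\in\mathbb T:Y(t)\ge\sup_{\mathbb T}Y-h\}$. Write $d_2$ for its diameter. Write $d_3$ for the supremum, over triples of its points, of the least distance within the triple.

**6.2. Lemma:** *For $\epsilon\le h\le\epsilon^{2/3}$, the number of balls of radius $h^2$ needed to cover $\mathcal N(h)$ is $\prec1$, and*
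$$\mathbf E\sqrt{d_2}\lesssim h,\qquad\mathbf E\sqrt{d_2d_3}\lesssim h^2 .$$

**Proof:** Enlarging $h$ by an arbitrarily small power of $N$, we may use Lemma 6.1 at temperature $h$. For conditionally independent draws $t_1,\dots,t_j$ from $\pi$, it gives
$$\mathbf E\prod_{i=2}^j\min_{l<i}\rho(t_i,t_l)\lesssim h^{j-1}.\tag{13}$$
If $h^{2k}\sup\pi\le N^{-2k\delta}$, the draws are mutually $N^\delta h^2$ apart with conditional probability at least $1/2$. By (13) that event has probability $\lesssim N^{-\delta(j-1)/2}$. As $j$ is arbitrary, $(h^{2k}\sup\pi)^{-1}\prec1$.

By (3), $Y$ oscillates by at most $Ch$ on balls of radius $h^2/L^2$. So the reciprocal of the $\pi$-mass of such a ball is $\prec1$, uniformly over centers in $\mathcal N(h)$. This proves the covering bound.

Choose two points nearly attaining $d_2$. Some point of a triple nearly attaining $d_3$ is at least $d_3/3$ from both. Restricting (13), with $j=2$ and $j=3$, to the balls around these points gives the moment bounds. □

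**Proof of 5.1:** The generator of the interpolation is given by $\frac d{ds}\mathbf E\Psi(Y_s)=\mathbf E\mathcal A\Psi(Y_s)$, where
$$\mathcal A=(m-m_2)+\tfrac12(\Omega_2-\Omega_2^0)+\sum_{i\ge3}\frac{\epsilon^{i-2}}{i!}\Omega_i .$$
The series is Taylor's formula for the Poisson jump. Stopping it at a large fixed order makes the remainder smaller than any prescribed power of $N^{-1}$.

Since $\int\prod_l|1_{t_l}-1_{t_l'}|\,d\nu\le C\min_l|t_l-t_l'|$, we have
$$\|\Omega_i\|\le C\tau^{2-i}\quad(i\ge2),\qquad\|\Omega_i(t,\cdot)\|\le C\tau^{3-i}\quad(i\ge3).$$
We also have
$$\|\Omega_2-\Omega_2^0\|+\|(\Omega_3-\Omega_3^0)(t,\cdot)\|\lesssim\epsilon^{1/5}.\tag{14}$$
To see this, fix $u$. The $y$-integral in a mixed difference is bounded by $C\min_l|t_l-t'_l|$. It is zero or the difference of two of the values $\ell(u,\cdot)$ involved, and the ordering of those values determines which. By (1), outside a set of $u$ of measure $C\epsilon^{1/5}$, every pair involved has $|q_{t-t'}(u)|\ge\epsilon^{4/5}|t-t'|$. There, replacing $\ell$ by $\ell_1$ preserves the ordering and changes each difference by a factor $1+O(\epsilon^{1/5}L)$. This proves (14).

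It follows that $\|\mathcal A\|\lesssim\theta:=\epsilon/\tau+\epsilon^{1/5}$.

A better bound holds when $\mathcal A$ acts directly on $\Phi$. We have
$$\partial_g\Phi=\int g\pi_1,\qquad(\Omega_2-\Omega_2^0)\Phi=\tfrac12\iint\Gamma\pi_2,\qquad\Omega_i\Phi=\int\Omega_i(t_1,\cdot)\pi_1\,dt_1,\tag{15}$$
where $\Gamma(t,t')=\int(|1_t-1_{t'}|-|1^0_t-1^0_{t'}|)\,d\nu$. By (1) and (2),
$$|\Gamma|\lesssim\epsilon|t-t'|,\qquad|\Gamma-\epsilon\Gamma_1|\lesssim\epsilon^{5/4}|t-t'| .$$
Applying (10) under the integrals in (15) gives $\mathbf EK\mathcal A\Phi\lesssim\epsilon\|K\|$. With $K=\mathcal A\partial_\varphi$, this says $\mathbf E\mathcal A^2F(Y_s)\lesssim\epsilon\theta$.

The same argument, with (14) and the identity $\Gamma_1\Phi=-\iint\Gamma_1\pi_2$, gives
$$\mathbf E\big[\mathcal A-\epsilon(m_3-\tfrac14\Gamma_1+\tfrac16\Omega_3^0)\big]F(Z)\lesssim\epsilon\theta .$$
Taylor's formula in $s$ now yields the first three terms of (5).

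Finally, by (8) and duality, passing to the sample adds $-\frac\epsilon2\mathbf ED_1^2F(Y_1)$, with error $\lesssim\epsilon^2$. Here $D_1=\sum_{i\ge1}\epsilon^{i-1}\Omega_i/i!$ is the Poisson operator with $\psi=1$, and $\|D_1-v\|\lesssim\epsilon$. Lemma 6.1 and one more interpolation give $\mathbf ED_1^2F(Y_1)-\mathbf E\partial_v^2F(Z)\lesssim\theta$. □

### Two distant peaks

Put $\kappa=1/(100k)$ and $h_j=\epsilon^{1-j\kappa}$. Assume that $\gamma$ is so small that $\tau L^2=o(h_1)$.

In this subsection the radial coordinate of a point $z$ is $y=(|z|^d-1)/(d\epsilon)$, so that $dz=\epsilon\,du\,dy$. Let $\mathcal S(r)=\{|y|\le r\}$, and let $[t]$ be the maximum of $|y|$ on $\partial E_t$. Then $[t]=\|q_t\|_\infty(1+O(\epsilon|t|))$. The *core* is $\{[t]\le h_2^2\}$ and the *box* is $\{[t]\le h_9^2\}$. For a function $X$ on the box, define
$$M=\sup_{\rm core}X,\qquad S=\log\int_{\rm core}e^{(X-M)/\tau},\qquad A=\Big\{\sup_{{\rm box}\setminus{\rm core}}X<M-\tau L^2\Big\}.\tag{16}$$
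We truncate $S$ at $\pm CL$. By (3), this changes it only with negligible probability in what follows.

The next lemma says that the fine structure of a peak forgets its surroundings.

**6.3. Lemma:** *Let $\omega,\omega'$ be independent Poisson processes of intensity $n\alpha$ on $\mathcal S(h_3^2)$. Let $\beta,\beta'$ be any bounded functions on the box that vanish for $[t]\le h_3^2$. Put*
$$X(t)=\beta(t)+\epsilon\int(1_{E_t}-1_B)\,d(\omega-n\alpha\,dz),$$
*and define $X'$ likewise. Then, for some $c>0$ not depending on $\beta,\beta'$ or $\gamma$,*
$$\big|\mathbf E\,1_{A\cap A'}(S-S')\big|\le CL\big(N^{-c}\,\mathbf P(A\cap A')+N^{-2k-2}\big).$$

**Proof:** Fix a large constant $b\ge4$ and put $r_j=h_3^2b^{-j}$. Let $J$ be the last index with $r_J\ge h_2^2$; it is of exact order $L$. Zone $j<J$ is $\{r_{j+1}<|y|\le r_j\}$, and zone $J$ is $\mathcal S(r_J)$. Let $X_j,X_j'$ be the contributions of zone $j$ to the two integrals. Put
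$$U_j=\sum_{i\ge j}\|X_i-X_i'\|_\infty,\qquad G_j=\inf_{t\in{\rm box},\,[t]>r_j}\min\big(M-X(t),\,M'-X'(t)\big).$$

*The exchange.* Call $j<J$ *free* if $G_j>\tau L^2$ holds after $\omega$ and $\omega'$ are exchanged on any collection of zones with indices at least $j$. On $A\cap A'$, take the least free $j$, if there is one, and exchange the two processes on all of $\mathcal S(r_j)$.

This interchanges $X$ and $X'$ on $\{[t]\le r_j\}$. It preserves $A\cap A'$ and the least free index. It is therefore a measure-preserving involution that interchanges $S$ and $S'$.

It remains to bound the probability of the part $\mathcal B$ of $A\cap A'$ with no free index. An exchange of the kind allowed changes $G_j$ by at most $2U_j$. So, on $\mathcal B$,
$$G_j-2U_j\le\tau L^2=o(\sqrt{r_j})\quad\text{for all }j<J.\tag{17}$$

*A modification in one zone.* For each $u$, join the $y$-intervals $(r_j/4,r_j/2]$ and $[-r_j/2,-r_j/4)$, in that order, into one interval. Let $\Theta_j$ be the increasing bijection of this interval that has two linear pieces and sends the point $H\epsilon\sqrt{r_j}$ before the junction to the junction. The constant $H$ is chosen below. Apply $\Theta_j$ to the points of both processes.

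Points move forward, and $1_{E_t}-1_B$ is nonincreasing along the joined interval. Thus $X$ and $X'$ can only decrease, and they are unchanged on the core. In particular $A\cap A'$ is preserved.

The mean decrease at $t$ is $H\sqrt{r_j}\,w_j(t)$, where $0\le w_j\le C_*$. Also $w_j(t)\ge c_*$ when $[t]>r_j$, because $\partial E_t$ then has $|y|>r_j/2$ on a set of directions whose measure is bounded below. The constants $c_*,C_*$ do not depend on $b$ or $H$. By (3), outside a negligible event, both actual decreases differ from the mean by $o(\sqrt{r_j})$, uniformly in $t$ and $j$.

Let $\mathcal J_j$ be the product of the slopes of $\Theta_j$ at all points of the two processes. For a set $I$ of indices, let $\Theta_I$ be the composition of the $\Theta_j$, $j\in I$. A change of variables gives, for any event $\mathcal C$,
$$\mathbf P(\Theta_I\mathcal C)=\mathbf E\Big[1_{\mathcal C}\prod_{j\in I}\mathcal J_j\Big].\tag{18}$$
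The $\mathcal J_j$ are independent, and
$$\mathbf E\mathcal J_j^{-1}=\exp\Big(2\alpha\epsilon^{-2}\iint\frac{(\Theta_j'-1)^2}{\Theta_j'}\,du\,dy\Big)\le e^{CH^2}.$$

*Most zones are usable.* Call $j$ usable if $U_j\le H_0\sqrt{r_j}$ and $\mathcal J_j\ge p_0$. The variables $\|X_i-X_i'\|_\infty/\sqrt{r_i}$ are independent and have uniformly bounded exponential moments. This follows from the sub-Gaussian bound for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.9), applied given the number of points in the zone. Hence $\sum_jU_j/\sqrt{r_j}\le CJ$, except with probability $N^{-2k-2}$.

Choose $H_0$ so that this forces the first condition for three quarters of the indices. Then take $H=16H_0/c_*$. Finally choose $p_0>0$ with $2^J(p_0e^{CH^2})^{J/4}\le N^{-2k-2}$. After removing probability $O(N^{-2k-2})$ from $\mathcal B$, we are left with an event $\mathcal B^*$ on which at least $J/2$ indices are usable and all the decreases are as described above.

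*Counting.* Apply $\Theta_I$ to a configuration in $\mathcal B^*$, with $I$ a set of usable indices. In the image, call $i$ *marked* if $G_i-2U_i>c_*H\sqrt{r_i}/4$.

Each $U_i$ has changed by $o(\sqrt{r_i})$, because the two processes decrease by nearly the same function. The index $j=\min I$ is marked, since now $G_j\ge c_*H\sqrt{r_j}/2$. For $i<j$, the increase of $G_i$ is at most $4C_*Hb^{-1/2}\sqrt{r_i}$. So by (17), $i$ is unmarked if $b$ is large in terms of $C_*/c_*$. If $I$ is empty, no index is marked.

Thus the image determines $\min I$. Undoing that modification and repeating recovers all of $I$. Images for different $I$ are therefore disjoint subsets of $A\cap A'$. Summing (18) over $I$ gives
$$(1+p_0)^{J/2}\,\mathbf P(\mathcal B^*)\le\mathbf P(A\cap A').\qquad\square$$

**Proof of 5.2:** Let $\hat t$ maximize $Y$ on $\mathbb T$. By (3), $\pi$ gives negligible mass to the complement of $\mathcal N(\tau L^2)$. So $\mathbf E|F-\varphi(\hat t)|\lesssim\tau$ by Lemma 6.2. By (8), localization, and Lemma 6.4 below, it suffices to bound $\mathbf E[F-\varphi(\hat t)]$ for the Poisson process. Call an error *small* if it is $\lesssim\tau^2/h_1$, which is of order $\epsilon^{1+\kappa}N^{2\gamma}$.

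For $|s|\le L/2$ define
$$X_s(t)=\epsilon\big[\eta(a_sE_t)-\eta(a_sB)-n\alpha(V(E_t)-V(B))\big],$$
and let $M_s,S_s,A_s$ be given by (16). Write $a_sE_t=E_{s\oplus t}$. Both partial derivatives of $s\oplus t$ are $I+O(\epsilon L)$, and
$$Y(s\oplus t)=Y(s)+X_s(t)+O(L|t|).\tag{19}$$
The core and box *of $s$* are the images of the core and box under $t\mapsto s\oplus t$. For two centers $s,s'$, put $r=|s-s'|$ and
$$\Delta=Y(s')+M_{s'}-Y(s)-M_s,\qquad\Delta^*=Y(s)+M_s-\sup_{\text{outside both boxes}}Y .$$
Define
$$\mathbf I[\Xi]=\frac1{2|{\rm core}|^2}\iint_{r\ge\epsilon^{2\kappa}}\mathbf E\big[1_{A_s\cap A_{s'}}\Xi\big]\,ds\,ds' .$$
Let $O$ be the event that the overlap $a_s\mathcal S(3h_9^2)\cap a_{s'}\mathcal S(3h_9^2)$ contains a point.

*Step 1: three bounds.* For $\tau\le h\lesssim h_4$ we claim
$$\begin{aligned}
\mathbf I[r;\ |\Delta|\le h,\ \Delta^*\ge-h]&\lesssim h,\\
\mathbf I[r;\ |\Delta|\le h,\ |\Delta^*|\le h]&\lesssim\epsilon^{1+\kappa},\\
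\mathbf I[r;\ |\Delta|\le h,\ \Delta^*\ge-h,\ O]&\lesssim\epsilon^{1+\kappa}.
\end{aligned}\tag{20}$$
In each case both core maximizers lie in $\mathcal N(4h)$. If two centers satisfy their events $A$ and their maximizers are $o(h_9^2)$ apart, then (19) forces their cores to meet. By the covering bound of Lemma 6.2, the contributing centers therefore have total volume $\prec|{\rm core}|$.

The first bound now follows from $\mathbf Ed_2\lesssim h$. In the second, $\mathcal N(4h)$ has a point outside both boxes, so $d_3\ge ch_9^2$. Lemma 6.2 gives the bound $h^2/h_9\lesssim\epsilon^{1+\kappa}$.

For the third, (1) and (2) show that the overlap has expected count $\lesssim\epsilon^{1/4-18\kappa}$. Since $M_s,M_{s'}\prec h_2$, the centers themselves lie in $\mathcal N(h')$ for some $h'\lesssim h_4$. Removing a point changes $Y$ by at most $\epsilon$. Mecke's formula and Lemma 6.2 give the bound $\epsilon^{1/4-18\kappa}(h_4/h_2)^{4k}h_4\le\epsilon^{1+\kappa}$.

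*Step 2: reduction to two peaks.* Put
$$\vartheta=[\varphi(s')-\varphi(s)]\min\big(1,(r\epsilon^{-2\kappa}-2)_+\big),\qquad
\Psi(x)=\frac1{1+e^{-x/\tau+S_s-S_{s'}}}-1\{x>0\}.$$
Then $\vartheta$ is Lipschitz, $|\vartheta|\le r$, and $\Psi$ is negligible for $|x|>\tau L^2$. We claim that, up to a small error,
$$\mathbf E[F-\varphi(\hat t)]=\mathbf I[\vartheta\Psi(\Delta);\,\Delta^*\ge0]+O\big(\mathbf I[|\vartheta|;\,|\Delta|\le\epsilon^{3/2},\,\Delta^*\ge0]\big).\tag{21}$$
Consider $\mathcal N(4\tau L^2)$. Before expectations are taken, both sides are $\prec d_2+h_2^2$. By Lemma 6.2, the events $\{d_2\le4\epsilon^{2\kappa}\}$ and $\{d_3>h_1^2\}$ contribute small errors.

Otherwise this set consists of two distant clusters, each of diameter $O(h_1^2)$. In a contributing pair, each core meets one cluster. Pairs whose cores contain the two clusters have mass $1+O(\epsilon^{2\kappa})$ under $ds\,ds'/(2|{\rm core}|^2)$. The remaining pairs have mass $O(\epsilon^{2\kappa})$.

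If the cluster heights differ by more than $2\tau L^2$, both sides are $O(h_2^2)$. If they do not, then $A_s$, $A_{s'}$ and $\Delta^*\ge0$ hold for the pairs of the first kind. For those pairs, (19) gives
$$F-\varphi(\hat t)=\vartheta\Psi(\Delta)+O\big(\epsilon^{1/2}+|\vartheta|1\{|\Delta|\le\epsilon^{3/2}\}\big).$$
The two-cluster event has probability $\lesssim\tau\epsilon^{-\kappa}$, and (21) follows.

*Step 3: sliding one peak.* For $|\zeta|\le h_4L^2$, we show that replacing $\Delta$ by $\Delta+\zeta$ in either integral of (21) causes an error $\lesssim\epsilon^{1+\kappa}$.

Dilate $E_{s'}$ about its center to the ellipsoid $E_{s''}$ with $\alpha\epsilon^{-2}[V(E_{s'})-V(E_{s''})]=\zeta$. Apply the same dilation to the points in $a_{s'}\mathcal S(h_9^2)$, and interpolate radially to the identity outside $a_{s'}\mathcal S(2h_9^2)$. Both $|s''-s'|$ and the displacement in $y$ are $O(\epsilon|\zeta|)$.

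The intensity changes by a factor $1+O(\epsilon|\zeta|/h_9^2)$ on a region with expected count $O(h_9^2/\epsilon^2)$. So the likelihood ratio differs from $1$ by $\prec h_4/h_9$. By the first bound in (20), this costs $h_4^2/h_9=\epsilon^{1+\kappa}$. The change in $\vartheta$ and the Jacobian of $s'\mapsto s''$ cost less, and centers near $|s'|=L/2$ are excluded by localization.

On the box, the new $X_{s''}$ is exactly the old $X_{s'}$, and the new $Y(s'')$ is the old $Y(s')+\zeta$. Outside $O$, neither $X_s$ nor $Y(s)$ changes. Hence $\Delta$ becomes $\Delta+\zeta$, while the events $A$ and the variables $S$ are preserved. By (3), $\Delta^*$ changes by $\prec h_4$. The second and third bounds in (20) cover a change in its sign and the event $O$. This proves the assertion.

Average over $\zeta$ with the density $\lambda(\zeta)=e^{-|\zeta|/h_4}/(2h_4)$, whose tail beyond $h_4L^2$ is negligible. Over distances $\tau L^2$ this density varies by a factor $1+O(\tau L^2/h_4)$. Also
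$$\int\Psi(x)\,dx=\tau(S_{s'}-S_s),\qquad\mathbf I[r\lambda(\Delta);\,\Delta^*\ge0]\lesssim1 .$$
The last term of (21) is therefore small, and up to a small error
$$\mathbf E[F-\varphi(\hat t)]=\tau\,\mathbf I\big[\vartheta\,\lambda(\Delta)(S_{s'}-S_s);\,\Delta^*\ge0\big].\tag{22}$$

*Step 4: cancellation.* Fix $s,s'$. Let $\bar Y$ be the conditional mean of $Y$ given the points outside $a_s\mathcal S(h_3^2)\cup a_{s'}\mathcal S(h_3^2)$. By (3), $\sup|Y-\bar Y|\prec h_3$. We make three changes in (22), each with a small error.

First, compute $\Delta$ and $\Delta^*$ from $\bar Y$, omitting $M_s$ and $M_{s'}$. The relative change in $\lambda(\Delta)$ is $\prec h_3/h_4=\epsilon^\kappa$. A change in the sign of $\Delta^*$ is covered by the second bound in (20).

Second, in computing $X_{s'}$, replace the points in the overlap by an independent copy. This matters only if one of the two copies is nonempty, and it changes $X_{s'}$ by $\prec\epsilon$. The proof of the third bound in (20) applies.

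Third, the two inner configurations, pulled back by $a_s$ and $a_{s'}$, are now independent and have intensities $n\alpha(1+O(\epsilon L))$. Replace both intensities by $n\alpha$. The likelihood ratio differs from $1$ by $\prec h_3$.

Given everything except these two inner configurations, the weight in (22) is now fixed and Lemma 6.3 applies. Integrating its bound, and undoing the three changes, shows that (22) is $\lesssim\tau N^{-c}$ plus a small error. The additive term $N^{-2k-2}$ is harmless because $|{\rm core}|\ge\epsilon^{2k}$. □

### From Lipschitz functions to Borel sets

The next lemma uses only localization and Lemmas 3.1 and 6.2.

**6.4. Lemma:** *Let $0<\delta\le1$. For the Poisson process or the sample, outside an event of probability $\lesssim\epsilon\sqrt\delta+\epsilon^3$,*
$$Y(\hat t)-Y(t)\ge\epsilon\delta|t-\hat t|^2\quad\text{for all }t\in\mathbb T.\tag{23}$$

**Proof:** By (8) it suffices to treat the Poisson process. Put $h=\epsilon L^3$. Suppose $t$ violates (23), and replace $E_t$ by the Löwner ellipsoid $E_{t'}$ of the points it contains. Localization and Lemma 3.1(a) show that $t'\ne\hat t$ and
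$$Y(\hat t)-Y(t')\le2\epsilon\delta|t'-\hat t|^2.\tag{24}$$

By Lemma 3.1(b) and Mecke's formula, the expected number of bases of size $j<k$ with parameter in $\mathcal N(h)$ is at most $Cn^j\epsilon^k\mathbf E|\mathcal N(2h)|\lesssim\epsilon^3$. So we may assume that both ellipsoids in (24) are *vertices*, meaning that their boundaries pass through $k$ points of $\eta$. By Lemma 6.2 and (3), the number of vertices in $\mathcal N(2h)$ is $\prec1$.

For $e$ among the coordinate vectors and their pairwise sums, move the points near $B$ by the projective maps
$$x\mapsto\frac{x}{1+\epsilon\xi e'x},\qquad0\le\xi\le L^{-2}.$$
These maps carry vertices to vertices, preserve the number of points covered, and have Jacobian $(1+\epsilon\xi e'x)^{-d-1}$. On the main shell, the moved process has likelihood ratio in $[1/2,2]$, outside an event that is negligible under both laws.

Follow a pair of vertices at initial distance $r$; their distance changes by a factor $1+o(1)$. Let $G(\xi)$ be the difference of their criteria. Differentiating the volumes gives
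$$|G^{(i)}|\le C\epsilon^{i-1}r,\qquad i=1,2,3.$$
Up to nonzero constants, $G'$ and $G''$ are the differences of $\epsilon^{-1}\int_Ee'x$ and $\int_E(e'x)^2$ between the two current ellipsoids. The functions $e'u$ and $(e'u)^2$ span all the $q_t$. So, for at least one $e$,
$$|G'|+|G''|\ge c\epsilon r.\tag{25}$$
Fix $e$. Call the pair *bad at $\xi$* if its first member is optimal there and (24) and (25) hold. By the bound on the likelihood ratio, it suffices to show that the expected length of the set of $\xi$ with a bad pair is $\lesssim\epsilon\sqrt\delta$.

For one pair, let $D(\xi)$ be the maximum of the criterion minus its value at the first member. Let $I$ be a component of $\{D<h,\ |G|<h/8\}$, and suppose its bad points have measure $l>0$. At those points $|G|\le x:=C\epsilon\delta r^2$.

Choose three of them that are $l/3$ apart. The mean value theorem gives points of $I$ with $|G'|\le Cx/l$ and with $|G''|\le Cx/l^2$. The bound on $G'''$ and (25) then imply $\epsilon r\le Cx/l^2$. Consequently $|G''|\le Cx/l^2$ everywhere, and
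$$l\le C\sqrt{\delta r},\qquad\sup_I|G|\le Cx|I|^2/l^2.\tag{26}$$
If $I$ is the whole range of $\xi$, or if $|G|$ reaches $h/8$ at an endpoint, then (26) gives $l\le CL^2\sqrt{\delta r}\,|I|$.

Otherwise $D$ varies from $0$ to $h$ on $I$. Let $\varrho(\xi)$ be the distance from the current optimum to the nearer member of the pair. Almost everywhere, $|D'|\le C\varrho+|G'|$. By (25) and the derivative bounds, $G'$ or $G''$ has constant sign. So $\int_I|G'|\le4\sup_I|G|\le h/2$, and $\int_I\varrho\ge ch$. In all cases, then,
$$l\le CL^2\sqrt{\delta r}\int_I(1+\varrho/h)\,d\xi .$$

On $I$, the pair and the optimum lie in the set $\mathcal N(2h)$ of the moved process. Hence $\sqrt r\le C\sqrt{d_2}$ and $\varrho\sqrt r\le C\sqrt{Ld_2d_3}$. Sum over components and pairs, and take expectations. Lemma 6.2 gives the bound $\sqrt\delta\,(h+h^2/h)\lesssim\epsilon\sqrt\delta$. □

**Proof of 5.3:** We return to the sample. For each $t\in\mathbb T$, describe $x=a_tz$ by
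$$u=z/|z|,\qquad y=\det(a_t)\,(|z|^d-1)/(d\epsilon),$$
and write $x=x_t(u,y)$. Then $dx=\epsilon\,du\,dy$ and $E_t=\{y\le0\}$. A nearby ellipsoid has the form $\{y\le\ell(u)\}$; call $\ell$ its *$t$-profile*. Choose $C_1$ so that all $E_{t'}$ with $t'\in\mathbb T$ have $\|\ell\|_\infty\le C_1L$.

Let $\omega$ record, in these coordinates, a basis of $E_t$ and all other observations in the shell $|y|\le(C_1+3)L$. Relative to $E_t$, the criterion of a profile is
$$\epsilon\big[\omega\{y\le\ell(u)\}-\omega\{y\le0\}\big]-\alpha\epsilon^{-1}\int\ell\,du.\tag{27}$$
Let $j$ be the size of the basis, $|\omega|$ the number of points recorded, and $P_t$ the probability of the shell. By Lemma 3.1(b), the pairs $(t,\omega)$ have intensity
$$\mathcal L_t(\omega)=J_j(\epsilon t)\,(1-P_t)^{n-|\omega|}\prod_{(u,y)\in\omega}p(x_t(u,y))$$
with respect to $dt\,d\omega$, where the measure $d\omega$ does not depend on $t$.

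When $|\omega|\le C_2L\epsilon^{-2}$, the second $t$-derivatives of $\log\mathcal L_t$ are $O(L)$ and the third are $O(\epsilon L)$. Up to $O(1)$, the gradient is a centered sum over the sample of terms of size $O(\epsilon)$ supported on the shell. Bernstein's inequality on a fine grid shows that it is at most $L^2$ for all $t$, outside a negligible event.

For $i=1,2,3$, let $\mathcal O^i_t$ be the set of $\omega$ satisfying these conditions:

- $|\omega|\le C_2L\epsilon^{-2}$ and $|\nabla\log\mathcal L_t(\omega)|\le(4-i)L^2$;
- for every $t$-profile with $\|\ell\|_\infty\le(C_1+i)L$, expression (27) is at most $-iC_3\epsilon\delta\|\ell\|_\infty^2$.

Put $f^i(t)=\int_{\mathcal O^i_t}\mathcal L_t\,d\omega$ on $\mathbb T$, and $f^i=0$ elsewhere. A sample produces at most one pair with $\omega\in\mathcal O_t^1$. By localization and Lemma 6.4, except with probability $\lesssim\epsilon\sqrt\delta$, it produces one with $t=T_n$ and $\omega\in\mathcal O^3_t$. Thus each $f^i$ is within $\lesssim\epsilon\sqrt\delta$ of the law of $T_n$ in total variation.

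We claim that, for large $C_3$,
$$\mathcal O_t^{i+1}\subset\mathcal O_{t'}^i\qquad\text{if }|t-t'|\le\delta.\tag{28}$$
The $t$-profiles are the functions $\epsilon^{-1}\det(a_t)\,g(u,\theta)$, where $\theta$ is the unnormalized parameter of an ellipsoid near $B$. The function $g$ is smooth and vanishes at $\theta=0$. The ratio $\lambda=\det a_{t'}/\det a_t$ is $1+O(\epsilon\delta)$, and
$$g(u,\lambda\theta)-\lambda g(u,\theta)=O(\epsilon\delta|\theta|^2).$$
After a slight dilation, each $t'$-profile $\ell'$ is therefore matched by a $t$-profile $\ell$ with
$$0\le\ell-\ell'\le C\epsilon^2\delta\|\ell'\|_\infty^2 .$$
The profile $\ell$ covers every point that $\ell'$ covers, and its extra penalty in (27) is at most $C\epsilon\delta\|\ell'\|^2_\infty$. The gradient of $\log\mathcal L$ changes by $O(L\delta)$. This proves (28).

For $|t|\le L/2$ and $|\xi|\le\delta$, it follows that
$$f^3(t+\xi)\le\int_{\mathcal O_t^2}\mathcal L_{t+\xi}\,d\omega\le f^1(t+\xi).\tag{29}$$
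Fix $l$ with $\delta^l\le\epsilon^2$. On $\mathcal O^2_t$, $\log(\mathcal L_{t+\xi}/\mathcal L_t)$ is a quadratic in $\xi$ with coefficients $O(L^2)$, plus an error $O(\epsilon L\delta^3)$. Hence $\mathcal L_{t+\xi}/\mathcal L_t$ is a polynomial of degree at most $2l$ with constant term $1$, plus an error $\lesssim\epsilon\sqrt\delta$.

Take $\chi$ smooth, even and supported in the unit ball, with integral one and vanishing moments of orders $1$ to $2l$. Integrating the middle term of (29) against $\chi_\delta(\xi)$ gives $f^2(t)$, with relative error $\lesssim\epsilon\sqrt\delta$. For each $\xi$, that middle term is within $\lesssim\epsilon\sqrt\delta$ of $f^2(\cdot+\xi)$ in $L^1$, by (29) and localization. Therefore $\|f^2*\chi_\delta-f^2\|_1\lesssim\epsilon\sqrt\delta$, which proves the proposition. □
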